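\documentclass[12pt, journal, onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bm}
\DeclareMathOperator{\error}{err}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\bm 1}
\newcommand{\U}{\mathcal{U}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\allowdisplaybreaks

\begin{document}
\title{Hard BIBD Gradient Codes from Soft BIBD Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gradient codes protect distributed learning against straggling workers. Codes built from balanced incomplete block designs (BIBDs) resist adversarial stragglers well, but are known for few parameters. Sakorikar and Wang introduced Soft BIBD codes, in which each of $n$ workers holds $l$ of $k$ data pieces and any two workers share $\lambda$ pieces, both on average. We show that the averaging can be removed. If $n$ is large and $l-\lambda\ge n(\ln n)^C$ for an absolute constant $C$, then every integer parameter set that admits a Soft BIBD admits a binary code meeting both constraints exactly. A single inequality describes these parameters, and the threshold on $l-\lambda$ is optimal up to the logarithmic factor. The codes have exactly the BIBD error for every straggler set. As a consequence, for all but $n^{2/3+o(1)}$ block sizes $r\le n/2$, the divisibility conditions for a $2$-$(n,r,\lambda)$ design are sufficient for every $\lambda$.
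\end{abstract}

\section{Introduction}
An iteration of distributed gradient descent can be held up by a few slow machines, called \emph{stragglers}. Gradient coding~\cite{Tandon} assigns each data piece to several workers, so that the gradient sum can be recovered without waiting for all of them. Approximate gradient codes accept a small error in return for a much smaller load~\cite{Raviv,Charles,Glasgow}.

For adversarial stragglers, the standard benchmark is the BIBD gradient code of Kadhe, Koyluoglu and Ramchandran~\cite{Kadhe}. Every worker holds $l$ pieces and every two workers share $\lambda$, which makes all straggler sets of a given size equally harmful. Such designs are hard to find. Sakorikar and Wang~\cite{Soft} therefore imposed the two constraints only in expectation. Their main theorem gives a sufficient condition for these \emph{Soft BIBD} codes to exist, and they bound the expected error for each straggler set fixed in advance. That bound does not cover an adversary who sees the code, and the realized loads may exceed $l$.

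Jiang, Zhang and Wang~\cite{Jiang} enlarged the parameter range by using real coefficients, again with the constraints holding in expectation. For $k,l,\lambda=\Theta(n)$ and sublinearly many stragglers, they give conditions under which the worst-case error exceeds the BIBD expression by at most a vanishing additive term.

Design theory gives exact results when all data pieces have the same redundancy $r$. The divisibility conditions are sufficient when $n$ is large in terms of $r$~\cite{Wilson75,Keevash,GKLO}, and when $\lambda$ is large in terms of $n$~\cite{GJ,Wilson73}. For arbitrary $r$, the closest result we know is that of Kuperberg, Lovett and Peled~\cite{KLP}. It requires $k\ge n^c$ for an unspecified absolute constant $c$.

This leaves a natural question: \emph{when can a Soft BIBD be replaced by one binary code that satisfies the constraints exactly?} We prove that it always can be once $l-\lambda\ge n(\ln n)^C$, and that no threshold below $n/4$ would do (Section~\ref{sec:exist}). The expected-error bound of~\cite{Soft} then becomes an identity for one code and all straggler sets (Section~\ref{sec:error}). For constant redundancy $r\le n/2$, we obtain combinatorial BIBDs for all admissible $k\ge 2n^2(\ln n)^C/(r-1)$ (Section~\ref{sec:bibd}). At constant density, this is within a polylogarithmic factor of Fisher's bound $k\ge n$.

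\section{Problem Formulation}
We write $[n]=\{1,\dots,n\}$. The identity matrix, all-one matrix, all-one vector and standard basis vectors are $I$, $J$, $\one$ and $e_i$. For a matrix $X$, we let $\|X\|$ be its operator norm, $\|X\|_{\max}$ its largest absolute entry, and $\|X\|_{\rm line}$ the largest Euclidean norm of a row or column. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

\subsection{Gradient Coding}
A gradient code with $n$ workers and $k$ data pieces is a binary $k\times n$ matrix $G$. Worker $j$ returns the sum of the gradients of the pieces $i$ with $G_{ij}=1$. Let $G_\U$ consist of the columns indexed by the set $\U$ of non-stragglers. The normalized worst-case squared error with $s$ stragglers is
\[
\error(G,s)=\frac1k\max_{|\U|=n-s}\ \min_{v\in\mathbb R^{n-s}}\|G_\U v-\one\|_2^2 .
\]
We also call workers \emph{points} and rows \emph{blocks}, and identify a block with its indicator vector $x\in\{0,1\}^n$. The \emph{degree} of a point is the number of blocks containing it. The \emph{Gram matrix} of a list of blocks is $\sum xx^T$. Blocks may be repeated or empty.

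\subsection{Existing Constructions}
A $2$-$(n,r,\lambda)$ design, or BIBD, is a list of $r$-subsets of $[n]$ covering every pair of points exactly $\lambda$ times. The code with these subsets as rows satisfies
\begin{equation}\label{eq:gram}
G^TG=H:=(l-\lambda)I+\lambda J,
\end{equation}
where $l=\lambda(n-1)/(r-1)$. Its error with $s<n$ stragglers is~\cite{Kadhe}
\begin{equation}\label{eq:err}
1-\frac{l^2(n-s)}{kl+k\lambda(n-s-1)} .
\end{equation}

An $(n,k,l,\lambda)$ Soft BIBD has $k$ independent rows, drawn from a distribution on $\{0,1\}^n$ with
\[
\Pr(x_i=1)=l/k,\qquad \Pr(x_i=x_j=1)=\lambda/k\quad(i\ne j).
\]
By~\cite[Theorem 1]{Soft}, such a distribution exists if $k\ge l\ge\lambda$ and the parameters lie in
\begin{equation}\label{eq:old}
\{2\lambda\ge l,\ k\ge3l-2\lambda\}\ \cup\ \bigcup_{\tau=2}^n\Big\{k\ge n\Big(l-\frac{n-1}{\tau}\lambda\Big),\ l\ge\frac{n-1}{\tau-1}\lambda\Big\}.
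\end{equation}
By~\cite[Theorem 2]{Soft}, the expected error for each fixed $\U$ is then at most~\eqref{eq:err}.

\section{Hard BIBD Gradient Codes}
In this section we determine when the Soft BIBD constraints can be met exactly, and compute the resulting error.

\begin{definition}
An $(n,k,l,\lambda)$ \emph{Hard BIBD} is a binary $k\times n$ matrix satisfying~\eqref{eq:gram}.
\end{definition}

In design theory, this is a regular pairwise balanced design with a prescribed number of blocks.

\subsection{Existence and Construction}\label{sec:exist}

\begin{theorem}\label{thm:main}
There are absolute constants $C$ and $n_0$ with the following property. Let $n\ge n_0$ and $k\ge l\ge\lambda\ge0$ be integers with
\begin{equation}\label{eq:threshold}
l-\lambda\ge n(\ln n)^C .
\end{equation}
Then the following are equivalent.
\begin{enumerate}
\item[(a)] An $(n,k,l,\lambda)$ Hard BIBD exists.
\item[(b)] An $(n,k,l,\lambda)$ Soft BIBD exists.
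\item[(c)] For $t=\lfloor nl/k\rfloor$,
\begin{equation}\label{eq:region}
t(t+1)k-2tnl+n(n-1)\lambda\ge0 .
\end{equation}
\end{enumerate}
\end{theorem}

The threshold~\eqref{eq:threshold} is optimal up to the logarithmic factor. Independent fair bits give an $(n,4q,2q,q)$ Soft BIBD for every $q\ge1$. A Hard BIBD with these parameters has a nonsingular Gram matrix, so it requires $l-\lambda=q\ge n/4$.

The region~\eqref{eq:region} strictly contains~\eqref{eq:old}. For example, let $nl/k=3$ and $n\ge7$. Then~\eqref{eq:region} reads $(n-1)\lambda/l\ge2$, while~\eqref{eq:old} omits the range $2<(n-1)\lambda/l<8/3$.

The new content of Theorem~\ref{thm:main} is that (b) implies (a). The equivalence of (b) and (c) is a classical moment computation, the one behind the Dawson--Sankoff inequality~\cite{DS}. We include it in Appendix~\ref{app:region}.

\begin{lemma}\label{lem:region}
For $n\ge2$, $k\ge1$ and $k\ge l\ge\lambda\ge0$, statements (b) and (c) are equivalent, and they imply~\eqref{eq:region} for every integer $t$.
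\end{lemma}

We construct a Hard BIBD by drawing random blocks and then cancelling the error in their Gram matrix through exchanges of points between paired blocks. Such exchanges are classical~\cite{GJ}, and reserving flexible blocks for a final correction is the idea of absorption~\cite{Keevash,GKLO}. The difficulty is that about $n^2/2$ entries must be corrected, possibly with only $n(\ln n)^{O(1)}$ blocks. One exchange must therefore correct many entries at once.

As we show below, it suffices to treat Soft BIBD parameters with
\begin{equation}\label{eq:standing}
l\ge n(\ln n)^C,\qquad l/(n-1)<\lambda\le l/2 .
\end{equation}
We assume this in Lemmas~\ref{lem:sizes}--\ref{lem:batch}. Let $r$ be an integer nearest to $1+\lambda(n-1)/l$, so that $2\le r\le n/2+1$. Put
\[
L=\ln l,\qquad \theta=l/n,\qquad N(X)=\max\big\{\|X\|/n,\ \|X\|_{\max}/\sqrt r\big\}.
\]
For large $n$ we have $\theta\ge L^{C/2}$, as one sees by separating the cases $l\le n^2$ and $l>n^2$. We write $X\lesssim Y$ if $X\le L^{O(1)}Y$, with an exponent that does not depend on $C$. We choose $C$ large in terms of these exponents, and then choose $n_0$ large.

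The first lemma selects the block sizes. A \emph{class} consists of a block size $r'$, a number of blocks $k'$, and nonnegative integer degrees for the $n$ points with sum $k'r'$. The proof is in Appendix~\ref{app:sizes}.

\begin{lemma}\label{lem:sizes}
There are at most $11$ classes, with sizes in $[1,\min\{2r,2n/3\}]$ and at most $k$ blocks in total, with the following properties.
\begin{enumerate}
\item At each point, the degrees sum to $l$, and the degrees weighted by block size sum to $l+(n-1)\lambda$.
\item One class, called the main class, has size $r$. Its degrees are at least $l/3$ and differ by at most $2$.
\item In each other class, the degrees differ by at most $1$.
\end{enumerate}
\end{lemma}

The next lemma realizes a class with a nearly correct Gram matrix. Let $\Pi=I-J/n$. The proof is in Appendix~\ref{app:start}.

\begin{lemma}\label{lem:start}
Consider a class with $1\le r'\le\min\{2r,2n/3\}$ and mean degree $\bar d\le l$. Suppose that its degrees differ by $O(1)$, and by at most $1$ if $\bar d\le L^3$. Let $\bar\Gamma$ be the expected Gram matrix of $k'$ uniform $r'$-sets. There is a random list of $k'$ blocks of size $r'$ which, with probability at least $1-1/l$, has the prescribed degrees and a Gram matrix $\Gamma$ satisfying
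\begin{equation}\label{eq:start}
\max_{i\ne j}|\Gamma_{ij}-\bar\Gamma_{ij}|\lesssim\sqrt{r\theta},\qquad
\|\Pi(\Gamma-\bar\Gamma)\Pi\|\lesssim n\sqrt\theta .
\end{equation}
If $\bar d>L^3$, the list can be made to contain any given collection of at most $k'/8$ independent random pairs of blocks, provided that each of these blocks is marginally a uniform $r'$-set.
\end{lemma}

Let $m$ be the power of two in $(n/6,n/3]$. A \emph{matching} is a list of disjoint ordered pairs $(i,j)$ of points, called edges. We identify it with the matrix whose columns are the vectors $e_i-e_j$. Let $\mathcal L$ be the set of symmetric integer $n\times n$ matrices with zero diagonal and zero row sums. The error to be cancelled will lie in $\mathcal L$, and we split it among a few matchings. The proof is in Appendix~\ref{app:decomp}.

\begin{lemma}\label{lem:decomp}
There are $O(\ln^2n)$ matchings $M_h$ with $m$ edges each, depending only on $n$, such that every $E\in\mathcal L$ can be written as $E=\sum_hM_hT_hM_h^T$. Here each $T_h$ is a symmetric integer matrix with zero diagonal and $N(T_h)=O(N(E)+\ln n)$.
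\end{lemma}

A \emph{twin} for a matching $M$ with $m$ edges is a pair of $r$-sets $x,x'$ with $x-x'=M\sigma$ for some $\sigma\in\{0,\pm1\}^m$. To \emph{re-sign} it is to replace $\sigma$ by a vector $\sigma'\in\{0,\pm1\}^m$ with the same support, keeping $x+x'$ fixed. This exchanges the endpoints of some edges between the two blocks, so it preserves sizes and degrees. Since $2(xx^T+x'x'^T)=(x+x')(x+x')^T+(x-x')(x-x')^T$, it adds
\begin{equation}\label{eq:resign}
\tfrac12M(\sigma'\sigma'^T-\sigma\sigma^T)M^T
\end{equation}
to the Gram matrix. The following lemma is the main step. Its proof is in Appendix~\ref{app:correct}.

\begin{lemma}\label{lem:correct}
For every matching $M$ with $m$ edges, there is a list of $O(nl/(rL^3))$ independent random twins with the following properties.
\begin{enumerate}
\item Each block is marginally a uniform $r$-set.
\item Let $T$ be any fixed symmetric integer $m\times m$ matrix with zero diagonal and $N(T)\le\theta^{3/5}$. With probability at least $1-1/l$, the twins can be re-signed so as to add exactly $MTM^T$ to their Gram matrix.
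\end{enumerate}
\end{lemma}

Lemma~\ref{lem:correct} needs a target that is independent of the twins, whereas the twins themselves contribute to the error. We therefore use two independent families, each of which corrects the error made by the other.

\begin{IEEEproof}[\bf Proof of Theorem~\ref{thm:main}]
A uniformly chosen row of a Hard BIBD has a Soft BIBD distribution, so (a) implies (b). By Lemma~\ref{lem:region}, it remains to deduce (a) from (b).

We first reduce to~\eqref{eq:standing}. Complementing all entries preserves (a), (b) and $l-\lambda$, so assume $l\le k/2$. If $\lambda>l/2$, put $q=l-\lambda$. It is then enough to construct an $(n,4q,2q,q)$ Hard BIBD and append $2\lambda-l$ all-one rows and $k-3l+2\lambda\ge0$ zero rows. These new parameters satisfy (b) and~\eqref{eq:threshold}, so we may assume $\lambda\le l/2$. If $\lambda(n-1)\le l$, take every pair $\lambda$ times and every singleton $l-\lambda(n-1)$ times. This uses $nl-\lambda\binom n2$ rows, which is at most $k$ by~\eqref{eq:region} with $t=1$, and we pad with zero rows. Hence we may assume~\eqref{eq:standing}.

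Take the classes of Lemma~\ref{lem:sizes}. Divide the blocks of the main class as equally as possible into two halves. Divide its degrees in the same proportion, rounding them so as to preserve their sum. Each half is a class with $\Omega(nl/r)$ blocks, whose degrees are $\Omega(l)$ and differ by $O(1)$.

Realize all classes independently by Lemma~\ref{lem:start}. In each half, include an independent list of twins from Lemma~\ref{lem:correct} for every matching of Lemma~\ref{lem:decomp}. There is room for them, since they number $O(nl/(rL))$. Let $\Gamma_1,\Gamma_2$ be the Gram matrices of the halves, and let $\Gamma_0$ be that of the other classes together. Put
\[
E=H-\Gamma_0-\Gamma_1-\Gamma_2 .
\]
With probability $1-o(1)$, the conclusion of Lemma~\ref{lem:start} holds for every class. Property 1 of Lemma~\ref{lem:sizes} then gives $E\in\mathcal L$, and hence $E=\Pi E\Pi$. The matrices $\bar\Gamma$ of the classes sum to $H$, because their sum is a combination of $I$ and $J$ with the same trace and entry sum as $H$. Thus~\eqref{eq:start} gives $N(E)\lesssim\sqrt\theta$.

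Let $\Gamma_1^*$ be a copy of $\Gamma_1$ that is independent of everything else, and write
\[
E=E_1+E_2,\qquad E_1=\Gamma_1^*-\Gamma_1,\qquad E_2=H-\Gamma_0-\Gamma_1^*-\Gamma_2 .
\]
The matrix $E_2$ has the same distribution as $E$. With probability $1-o(1)$, both $E_1$ and $E_2$ therefore lie in $\mathcal L$ and satisfy $N(E_i)\lesssim\sqrt\theta$. For large $C$, Lemma~\ref{lem:decomp} decomposes them into terms with $N(T_h)\le\theta^{3/5}$.

Now $E_2$ is independent of the first half. Condition on $E_2$ and apply Lemma~\ref{lem:correct} to each matching. With probability $1-o(1)$, the first half can be re-signed so as to add $E_2$. In the same way, the second half can be re-signed so as to add $E_1$. For an outcome in which both are possible, the final Gram matrix is $H$. Padding with zero rows gives exactly $k$ rows.
\end{IEEEproof}

\subsection{Error of Hard BIBD Gradient Codes}\label{sec:error}
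We can now replace the expected-error guarantee of~\cite{Soft} by a worst-case one.

\begin{theorem}\label{thm:error}
Let $n,k,l,\lambda$ be as in Theorem~\ref{thm:main}, and suppose that (c) holds. Then there is a binary $k\times n$ code $G$, with load exactly $l$ at every worker, such that
\[
\frac1k\min_v\|G_\U v-\one\|_2^2=1-\frac{l^2(n-s)}{kl+k\lambda(n-s-1)}
\]
for every $s<n$ and every set $\U$ of $n-s$ workers. In particular, $\error(G,s)$ equals~\eqref{eq:err}.
\end{theorem}

\begin{IEEEproof}[\bf Proof of Theorem~\ref{thm:error}]
Take a Hard BIBD and argue as in~\cite{Kadhe}. We have $G_\U^TG_\U=(l-\lambda)I+\lambda J$ and $G_\U^T\one=l\one$. The normal equations are therefore solved by $v=l\one/(l+\lambda(n-s-1))$, and the squared error is $k-l\,\one^Tv$.
\end{IEEEproof}

\section{Combinatorial BIBD Gradient Codes}\label{sec:bibd}
The blocks of a Hard BIBD may have different sizes, and some may be empty. For the parameters of a combinatorial BIBD, equation~\eqref{eq:gram} forces all sizes to be equal.

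\begin{theorem}\label{thm:bibd}
Let $n\ge n_0$, $2\le r\le n/2$ and $\lambda\ge2r(\ln n)^C$. A $2$-$(n,r,\lambda)$ design, with repeated blocks allowed, exists if and only if
\begin{equation}\label{eq:div}
(r-1)\mid\lambda(n-1)\qquad\text{and}\qquad r(r-1)\mid\lambda n(n-1).
\end{equation}
Moreover, for each $n$ and all but $n^{2/3+o(1)}$ values of $r\in[2,n/2]$, this equivalence holds for every $\lambda\ge1$.
\end{theorem}

\begin{IEEEproof}[\bf Proof of Theorem~\ref{thm:bibd}]
Conditions~\eqref{eq:div} say that $l=\lambda(n-1)/(r-1)$ and $k=nl/r$ are integers, so they are necessary. Suppose that they hold. A uniform $r$-set gives an $(n,k,l,\lambda)$ Soft BIBD, and $l-\lambda=\lambda(n-r)/(r-1)\ge n(\ln n)^C$. Theorem~\ref{thm:main} gives a Hard BIBD. Its block sizes have sum $nl=kr$ and sum of squares $\one^TH\one=kr^2$, so they all equal $r$.

For the last claim, note that $n(n-1)$ has $n^{o(1)}$ divisors. Hence at most $n^{2/3+o(1)}$ values of $r$ are such that $r$ or $r-1$ has a common divisor with $n(n-1)$ exceeding $n^{1/3}$. For every other $r$, \eqref{eq:div} forces $\lambda\ge r(r-1)/n^{2/3}$. This is at least $2r(\ln n)^C$ once $r-1\ge2n^{2/3}(\ln n)^C$.
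\end{IEEEproof}

\section{Conclusion}
For large $n$ and $l-\lambda\ge n(\ln n)^C$, every integer Soft BIBD parameter set is realized by a binary code with exact loads, exact intersections, and the BIBD error for all straggler sets. We have not optimized $C$ or $n_0$, so the result is not a practical construction for small systems. It also does not cover smaller values of $l-\lambda$, which include all symmetric designs. Whether a constant can replace $(\ln n)^C$ is left open.

\appendices

\section{Proof of Lemma~\ref{lem:region}}\label{app:region}
The size $S$ of a Soft BIBD row satisfies
\[
\E S=nl/k,\qquad \E S(S-1)=n(n-1)\lambda/k .
\]
The left side of~\eqref{eq:region} is thus $k\,\E(S-t)(S-t-1)$, which is nonnegative for every integer $t$.

Conversely, assume (c). Consider the two distributions with mean $nl/k$ supported on $\{t,t+1\}$ and on $\{0,n\}$. For the first, $\E S(S-1)\le n(n-1)\lambda/k$ by~\eqref{eq:region}. For the second, $\E S(S-1)=n(n-1)l/k\ge n(n-1)\lambda/k$. Some mixture therefore has both required moments. Draw $S$ from this mixture, and then draw a uniform $S$-subset of $[n]$.

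\section{Proof of Lemma~\ref{lem:sizes}}\label{app:sizes}
Write $\lambda(n-1)-(r-1)l=\epsilon l'$, with $\epsilon=\pm1$ and $0\le l'\le l/2$. Start with constant degree $l-l'$ in size $r$ and constant degree $l'$ in size $r+\epsilon$. Property 1 holds, but the numbers of blocks need not be integers. Their total is
\[
k^*=\frac{n(l-l')}{r}+\frac{nl'}{r+\epsilon}
=\frac{(2r-1+\epsilon)nl-n(n-1)\lambda}{r(r+\epsilon)} .
\]
By~\eqref{eq:region} with $t=\min\{r,r+\epsilon\}$, we have $\lceil k^*\rceil\le k$. Put
\[
D=\tfrac12r(r+\epsilon)(\lceil k^*\rceil-k^*).
\]
The second expression for $k^*$ shows that $D$ is an integer. The first shows that $2D\equiv\epsilon nl'\pmod{r+\epsilon}$. By Lagrange's four-square theorem, there are nonnegative integers $i<r+\epsilon$ and $y_1,\dots,y_4$ with
\[
D=i+(r+\epsilon)(y_1^2+\dots+y_4^2).
\]
Each $y_h^2$ is less than $r/2$.

A \emph{transfer} at a point lowers its main degree by $2$, and raises its degree by $1$ in each of two classes whose sizes have average $r$. This preserves property 1. We make the following transfers, visiting the points in one continuing cyclic order.
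\begin{itemize}
\item Make $(r-\epsilon)i$ transfers into the class of size $r+\epsilon$ and a new class of size $r-\epsilon$. The new class has $i$ blocks. The class of size $r+\epsilon$ now has an integer number of blocks, because its degree sum is
\[
nl'+(r-\epsilon)i\equiv nl'-2\epsilon D\equiv0\pmod{r+\epsilon}.
\]
The total number of blocks grows by $2i/(r(r+\epsilon))$.
\item For each $y_h>0$, make $r^2-y_h^2$ transfers into two new classes of sizes $r\pm y_h$. These have $r\mp y_h$ blocks, and the total grows by $2y_h^2/r$.
\end{itemize}
The final total is $k^*+2D/(r(r+\epsilon))=\lceil k^*\rceil$, so the main class also has an integer number of blocks. There are at most $5r^2$ transfers, and hence at most $2n$ at any point. The main degrees are therefore at least $l/2-4n\ge l/3$. The cyclic order gives the bounds on degree differences, and $y_h^2<r/2$ gives the bounds on sizes.

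\section{Proof of Lemma~\ref{lem:start}}\label{app:start}
Here and in Appendix~\ref{app:correct}, we use the matrix Bernstein inequality~\cite{Tropp} in the following form, which includes the scalar case. Let $X_t$ be independent random matrices with at most $n$ rows and columns. Suppose that $\|X_t\|\le\beta$, and that $\sum\E X_tX_t^T$ and $\sum\E X_t^TX_t$ have norm at most $V$. Then, with probability at least $1-l^{-10}$,
\begin{equation}\label{eq:bern}
\Big\|\sum(X_t-\E X_t)\Big\|=O\big(\sqrt{VL}+\beta L\big).
\end{equation}
Each of the two proofs uses fewer than $l^6$ such estimates, so a union bound covers them all.

Suppose first that $\bar d\le L^3$. List the points cyclically, starting with those of larger degree, and cut the list into $k'$ consecutive segments of length $r'$. The degrees are as prescribed. All entries of $\Gamma$ and $\bar\Gamma$ are $O(L^3)$, which gives~\eqref{eq:start}.

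Now let $\bar d>L^3$ and $\rho=r'/n$. The first $\lfloor k'/2\rfloor$ blocks consist of the given pairs and independent uniform blocks. We generate the others in rounds. When $K$ blocks remain to be generated, put
\[
z=(\text{prescribed degrees})-(\text{current degrees})-K\rho\one .
\]
The entries of $z$ sum to zero. We maintain
\begin{equation}\label{eq:range}
\max_iz_i-\min_iz_i\le c_0\sqrt{K\rho L}
\end{equation}
for a large absolute constant $c_0$. Initially this follows from~\eqref{eq:bern}, applied separately to the first members of the pairs, the second members, and the other blocks.

\emph{One round.} While $K\rho>L^2$, generate $R=\lfloor K/2\rfloor$ blocks as follows. Match the point with the largest $z_i$ to that with the smallest, the second largest to the second smallest, and so on. For an edge $e=(i,j)$, put $g_e=e_i-e_j$ and $f_e=(z_i-z_j)/2$. A block \emph{splits} an edge if it contains exactly one endpoint. A uniform block splits a given edge with probability $\omega=\Theta(\rho)$, and two given edges with probability $O(\rho^2)$.

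Draw each block uniformly. Then, independently for each split edge $e$, choose its endpoint again, taking the first endpoint with probability $(1+\mu_e)/2$. Here $\mu_e=2f_e/(R\omega)$, which is $O(L^{-1/2})$ by~\eqref{eq:range}.

The expected degree vector of the round is $R\rho\one+y$, where $y=\sum_ef_eg_e$. The vector $z-y$ averages $z$ over each edge. Every edge has its endpoints on opposite sides of a median, so the range of $z-y$ is at most half that of $z$. The degrees deviate from their means by $O(\sqrt{K\rho L})$, with a constant independent of $c_0$ for large $n$. At least $K/2$ blocks remain and $1/2<1/\sqrt2$, so~\eqref{eq:range} persists.

\emph{The Gram matrix of a round.} Write a block as $x=\bar x+\frac12\sum_{e\text{ split}}\sigma_eg_e$, where $\bar x$ is $x$ averaged over each edge. Given $\bar x$, the signs $\sigma_e$ are independent with means $\mu_e$. Given that $e$ is split, $\bar x$ equals $1/2$ on $e$ and has mean $\gamma=(r'-1)/(n-2)$ elsewhere. The expected Gram matrix of the round therefore differs from that of $R$ uniform blocks by
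\[
\gamma(y\one^T+\one y^T)+(1-2\gamma)\diag(y)+Y,
\qquad \|Y\|_{\max}=O\big(R\rho^2\max_e\mu_e^2\big)=O(L).
\]
Since $\|y\|_\infty\lesssim\sqrt l$ and $\Pi\one=0$, this difference satisfies both bounds in~\eqref{eq:start}.

The fluctuations satisfy them too. For an off-diagonal entry, use~\eqref{eq:bern} with $\beta=1$ and $V\lesssim r\theta$. For $\sum\Pi xx^T\Pi$, use it with $\beta=2r$ and $V\lesssim rl\le n^2\theta$. The same estimates apply to the initial blocks, and there are $O(L)$ rounds.

\emph{The last blocks.} Once $K\rho\le L^2$, draw the remaining blocks uniformly. The same fluctuation estimates apply, and every degree is now within $O(L^2)$ of its prescribed value. Repeatedly take a point $i$ of excess degree and a point $j$ of deficient degree. Replace $i$ by $j$ in one of the initial unpaired blocks that contains $i$ but not $j$. By~\eqref{eq:bern}, there are initially $\Omega(\bar d)=\Omega(L^3)$ such blocks for every $(i,j)$. Only $O(L^2)$ replacements involve $i$ or $j$, so one is always available. The replacements change each Gram entry by $O(L^2)$, which preserves~\eqref{eq:start}.

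\section{Proof of Lemma~\ref{lem:decomp}}\label{app:decomp}
We use the rounding lemma of Baranyai~\cite{Baranyai}: each entry of a real matrix can be replaced by its floor or ceiling so that all integer row and column sums are preserved. Rounding changes $N$ by at most $1$. Call an integer matrix \emph{balanced} if its row and column sums vanish.

The odd entries of $E$ form a graph with even degrees. Orient it so that in-degrees equal out-degrees. Define $F_{ij}=E_{ij}/2$ for even entries, and $F_{ij}=(E_{ij}\pm1)/2$ for odd entries, according to the orientation. Then $F$ is balanced, has zero diagonal, and satisfies $E=F+F^T$.

It suffices to write $F$ as a sum of $O(\ln^2n)$ terms $M'XM''^T$. Here $X$ is an integer matrix with $N(X)=O(N(E)+\ln n)$, and $M',M''$ are predetermined matchings with $m/2$ edges each, on disjoint sets of points. Indeed, such a term and its transpose add up to $MTM^T$, where
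\[
M=[M'\ M''],\qquad T=\begin{bmatrix}0&X\\X^T&0\end{bmatrix}.
\]

\emph{Step 1: shrinking the support.} Partition $[n]$ into parts $V_1,\dots,V_{32}$ whose sizes differ by at most one, with $|V_1|\le|V_2|$. Fix a cyclic shift $\pi$ of $V_1$ and an injection $\eta:V_1\to V_2$. Let $F_h$ be $F$ with the rows outside $V_h$ set to zero.

For $h\ge2$, form the matrix whose rows in $V_1$ all equal $\one^TF_h/|V_1|$ and whose other rows vanish. Round it to an integer matrix $Y$, and put
\[
Y_h=Y-\sum_{i\in V_1}Y_{ii}(e_i-e_{\pi(i)})(e_i-e_{\eta(i)})^T .
\]
Then $Y_h$ has zero diagonal, zero row sums and the same column sums as $F_h$. Also $N(Y_h)=O(N(F)+1)$. In the decomposition
\[
F=\Big(F_1+\sum_{h\ge2}Y_h\Big)+\sum_{h\ge2}(F_h-Y_h),
\]
every term is balanced, has zero diagonal, and has its nonzero rows in $V_1$ and at most one other part.

Apply the same operation to the transpose of each term. This creates new nonzero rows of that term only in $V_1\cup V_2$. We obtain $32^2$ balanced matrices with zero diagonal and $N=O(N(E)+1)$. Each is supported on $W\times W$, for a predetermined union $W$ of at most four parts. Enlarge $W$ to have size $m$. From now on, $F$ denotes one of these matrices.

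\emph{Step 2: separating rows from columns.} Since $3m\le n$, there are injections $\phi,\psi$ of $W$ such that $W,\phi(W),\psi(W)$ are disjoint. Regarding them as $0/1$ matrices, we have
\[
F=(I-\phi)F(I-\psi)^T+\phi F+F\psi^T-\phi F\psi^T .
\]
Label $W$ by binary strings. Split the entries $(i,j)$ of $F$ according to the first bit at which $i$ and $j$ differ, and the value of that bit in $i$. This gives $2\log_2m$ pieces. Each is a direct sum of submatrices of $F$, so its $N$-norm is at most $N(F)$. Each is supported on $W'\times W''$ for complementary halves $W',W''$ of $W$. Its contribution to the first term has the required form, with matchings $\{(i,\phi(i)):i\in W'\}$ and $\{(j,\psi(j)):j\in W''\}$.

\emph{Step 3: the other three terms.} Each is a balanced matrix $F^{(0)}$ on $A\times B$, for disjoint sets $A,B$ of size $m$. Order $A$, and let $\Pi_h$ average over each of its $2^h$ dyadic intervals of equal length. For $h=1,\dots,\log_2m$, we construct integer matrices $F^{(h)}$ with zero row sums and $\Pi_hF^{(h)}=0$.

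In each interval of level $h-1$, match the first half to the second half. These edges form a matching $M'_h$. To each edge of the interval, assign the average of the rows of $F^{(h-1)}$ in its first half. Round these rows, one interval at a time, to obtain an integer matrix $X_h$ with zero row sums. Put $F^{(h)}=F^{(h-1)}-M'_hX_h$.

Rounding preserves the column sums in each interval, so $\Pi_hF^{(h)}=0$. Also, $F^{(h)}$ differs from $(I-\Pi_h)F^{(h-1)}$ by at most $1$ in each entry. By induction,
\[
F^{(h)}=(I-\Pi_h)(F^{(0)}+Z_h),\qquad \|Z_h\|_{\max}\le h .
\]
The map $I-\Pi_h$ increases $N$ by a factor of at most $2$. Hence $N(X_h)=O(N(F^{(0)})+\ln n)$. The last $F^{(h)}$ vanishes, so $F^{(0)}=\sum_hM'_hX_h$.

Each $X_h^T$ has zero column sums. This is all the procedure needs if we do not ask for zero row sums in its output. Applying it to $X_h^T$, with matchings on $B$, writes $F^{(0)}$ as a sum of $(\log_2m)^2$ terms of the required form.

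\section{Proof of Lemma~\ref{lem:correct}}\label{app:correct}
Identify the edges of $M$ with $[m]$. Let $Z$ be the set of edges split by a uniform $r$-set. Then $|Z|\le r$, and
\[
\E|Z|(|Z|-1)=\frac{4m(m-1)\,r(r-1)(n-r)(n-r-1)}{n(n-1)(n-2)(n-3)}\ge2c_1r^2
\]
for an absolute constant $c_1>0$. It follows that
\begin{equation}\label{eq:split}
\Pr(|Z|-1\ge c_1r)\ge c_1 .
\end{equation}
Let $p\le1$ be the integer power of two with $c_1r/(16m)<p\le c_1r/(8m)$. Put $P=\lfloor\theta/L^5\rfloor$. By the choice of $C$, we may assume that $P$ exceeds any fixed power of $L$ needed below.

Let $b\le m/2$ be a power of two, put $w=w(b)=\max\{1,pb\}$, and let $a\in[1,w]$ be a power of two. For disjoint sets $A,B\subset[m]$ of size $b$, a \emph{batch of type $(A,B,a)$} consists of
\[
R=Pb^2/w
\]
independent vectors $\sigma=u+v$. Here $u$ has uniform signs on a uniform $a$-subset of $A$, and $v$ independently has uniform signs on a uniform $w$-subset of $B$. The \emph{effect} of re-signing the batch is $\Delta=\frac12\sum(\sigma'\sigma'^T-\sigma\sigma^T)$, a symmetric integer matrix with zero diagonal. In view of~\eqref{eq:resign}, we want the effects of all batches to sum to $T$.

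\subsection{One Batch}
Define
\[
\|X\|_{b,a}=\max\Big\{\frac{\|X\|}{b\sqrt{a/w}},\ \frac{\|X\|_{\rm line}}{\sqrt{ab}},\ \frac{\|X\|_{\max}}{a}\Big\},\qquad \|X\|_b=\|X\|_{b,w}.
\]
Halving $a$ at most doubles $\|X\|_{b,a}$, and halving $b$ at most doubles $\|X\|_b$.

\begin{lemma}\label{lem:batch}
There is $Q\lesssim\sqrt P$ with the following property. Let $X$ be a fixed integer $A\times B$ matrix with $\|X\|_{b,a}\le P^{2/3}$. A batch of type $(A,B,a)$ has a random re-signing with $\Delta_{AA}=0$ such that, with probability at least $1-l^{-7}$,
\[
\|X-\Delta_{AB}\|_{b,a}\le Q,\qquad\|\Delta_{BB}\|_b\le Q .
\]
If $a=1$, then also $\E|X_{ij}-\Delta_{ij}|\le\frac34|X_{ij}|$ for all $i\in A$ and $j\in B$.
\end{lemma}

\begin{IEEEproof}
Treat the vectors $u+v$ independently, and put $\mu=2X^Tu/(Pa)$. Keep $u$ unchanged. Independently for each $j$ in the support of $v$, replace $v_j$ by the sign of $\mu_j$ with probability $\min\{1,|\mu_j|\}$. Given $u$ and the support of $v$, the new signs $v'_j$ are independent. Their means are the $\mu_j$ clipped to $[-1,1]$.

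We first show that clipping is negligible. By Maclaurin's inequality,
\[
\E e^{\xi(X^Tu)_j}\le\Big(\frac1b\sum_{i\in A}\cosh(\xi X_{ij})\Big)^a\qquad(\xi\in\mathbb R).
\]
The right side is the moment generating function of a sum of $a$ independent centered terms. These are bounded by $aP^{2/3}$ and have total variance at most $a^2P^{4/3}$. The scalar Bernstein bound gives $\Pr(|\mu_j|>1)\le2e^{-\Omega(P^{1/3})}$. Since $|\mu_j|\le n$, $R\le l^3$ and $P\ge L^6$, clipping changes each expectation below by at most $l^{-10}$ per entry. We suppress this term.

As $\E uu^T=(a/b)I$ on $A$, we have
\[
\E\Delta_{AB}=\frac R2\cdot\frac wb\,\E u\mu^T=X .
\]
If $w=1$, then $\Delta_{BB}=0$. Otherwise $\E\Delta_{BB}$ is the off-diagonal part of
\[
\frac R2\cdot\frac{w(w-1)}{b(b-1)}\,\E\mu\mu^T=\kappa X^TX,\qquad 0\le\kappa\le\frac{2w}{Pab}.
\]
The operator, line and entry norms of that part are at most $\kappa\|X\|^2$, $\kappa\|X\|\|X\|_{\rm line}$ and $\kappa\|X\|_{\rm line}^2$, respectively. Hence
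\[
\|\E\Delta_{BB}\|_b\le2\|X\|_{b,a}^2/P\le2P^{1/3}.
\]
In particular, $\sum\E v'v'^T=PbI+2\E\Delta_{BB}$ has norm $O(Pb)$.

Apply~\eqref{eq:bern} to $\sum uv'^T$ and $\sum uv^T$, with $\beta=\sqrt{aw}$ and $V=O(Pab)$. Apply it also to their entries, with $\beta=1$ and $V=Pa$. This gives
\[
\|\Delta_{AB}-X\|\lesssim\sqrt{Pab},\qquad\|\Delta_{AB}-X\|_{\max}\lesssim\sqrt{Pa}.
\]
For $\sum v'v'^T$ and $\sum vv^T$, take $\beta=w$ and $V=O(Pwb)$. For their off-diagonal entries, take $\beta=1$ and $V=Pw$. This gives
\[
\|\Delta_{BB}-\E\Delta_{BB}\|\lesssim\sqrt{Pwb},\qquad\|\Delta_{BB}-\E\Delta_{BB}\|_{\max}\lesssim\sqrt{Pw}.
\]
The operator norm bounds the line norm, and $w\le b$, so the first claim follows.

If $a=1$, no clipping occurs, and every change to entry $(i,j)$ has the sign of $X_{ij}$. Thus $|\Delta_{ij}|$ is binomial with mean $\tau=|X_{ij}|$. Its mean absolute deviation is $0$ for $\tau=0$. It is $2(1-1/R)^R<3/4$ for $\tau=1$, and at most $\sqrt\tau<3\tau/4$ for $\tau\ge2$.
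\end{IEEEproof}

\subsection{The Schedule of Batches}
We now suppose that independent batches are available, and reduce $T$ to zero. The \emph{residual} is $T$ minus the effects obtained so far. We process the dyadic intervals $D\subseteq[m]$ of length $2b$, for $b=m/2,m/4,\dots,1$.

When $D$ is reached, the residual on $D\times D$ will have $\|\cdot\|_b\le P^{2/3}$. This holds for $D=[m]$, because $w(m/2)=\Omega(r)$ gives $\|T\|_{m/2}=O(N(T))=O(\theta^{3/5})$. We process $D$ in three steps, all of whose effects are supported on $D\times D$.

\begin{enumerate}
\item \emph{Reduce the whole residual on $D\times D$.} Label $D$ by binary strings. Let $A_h$ and $B_h$ contain the strings whose $h$th bit is $0$ and $1$, respectively. Let $X_h$ keep those entries of the residual in $A_h\times B_h$ whose indices first differ at bit $h$. The residual on $D\times D$ is $\sum_h(X_h+X_h^T)$. Each $X_h$ is a direct sum of submatrices of it, so $\|X_h\|_b\le P^{2/3}$. Apply Lemma~\ref{lem:batch} to each $X_h$, with a batch of type $(A_h,B_h,w)$. The new residual on $D\times D$ has $\|\cdot\|_b=O(LQ)$.

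\item \emph{Reduce the residual between the two halves.} Let $A,B$ be the halves of $D$. For $a=w,w/2,\dots,1$ in turn, apply Lemma~\ref{lem:batch} to the current residual on $A\times B$, with a batch of type $(A,B,a)$. The first input has $\|\cdot\|_{b,a}=O(LQ)$, and every later input has $\|\cdot\|_{b,a}\le2Q$. Both are below $P^{2/3}$.

\item \emph{Make that residual vanish.} Repeat the application with $a=1$ another $\lceil50L\rceil$ times. Every input has $\|\cdot\|_{b,1}\le Q$. The sum of the absolute entries on $A\times B$ starts below $l^3$. Count it as zero if some bound of Lemma~\ref{lem:batch} has failed. Its expectation then shrinks by a factor of $3/4$ each time. As the sum is an integer, it ends at zero except with probability $l^{-10}$.
\end{enumerate}

These steps use $O(L)$ batches. Afterwards, the residual vanishes on $A\times B$ and $B\times A$. On $A\times A$ and $B\times B$ it has $\|\cdot\|_{b/2}=O(LQ)\le P^{2/3}$, as required at the next level. The bound produced by Step 1 does not depend on the incoming bound, so losses do not accumulate between levels.

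After level $b=1$, the residual is diagonal, and hence zero. Every input to Lemma~\ref{lem:batch} is independent of the batch that receives it. There are $O(mL)$ batches, so the procedure fails with probability at most $l^{-2}$.

\subsection{Obtaining the Batches from Uniform Blocks}
The types in the schedule do not depend on $T$. Group them into $O(L^2)$ \emph{stages}. A stage fixes $b$ and one position in the three steps, and asks for one batch, of type $(A_D,B_D,a)$ say, in every interval $D$ of length $2b$.

To generate a twin for a stage, draw a uniform $r$-set $x$, and let $Z$ be the set of edges it splits. If $w\ge2$, choose $D$ uniformly. If $w=1$ and $Z\ne\emptyset$, choose the interval containing a uniform element of $Z$. If $|Z\cap A_D|\ge a$ and $|Z\cap B_D|\ge w$, assign the twin to $D$ and choose uniformly $a$ and $w$ edges from these two sets. Obtain $x'$ from $x$ by switching to the other endpoint on the chosen edges. In all other cases, put $x'=x$.

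These choices do not depend on which endpoint of a split edge lies in $x$. Hence $x'$ is also a uniform $r$-set. The rule is invariant under permutations of the edges within $A_D$ and within $B_D$. Given assignment to $D$, the vector $\sigma$ therefore has exactly the distribution required in the batch.

We claim that a twin is assigned to a given $D$ with probability $\Omega(pb^2/(mw))$. By~\eqref{eq:split}, we may condition on a value of $|Z|$ with $|Z|-1\ge8pm$. Then $Z$ is a uniform set of that size.
\begin{itemize}
\item If $w\ge2$, then $|Z\cap A_D|$ and $|Z\cap B_D|$ are hypergeometric with mean at least $8w\ge16$. By Chebyshev's inequality, both are at least $w$ with probability at least $1/2$. The interval $D$ is chosen with probability $2b/m=2pb^2/(mw)$.
\item If $w=1$, then $pb\le1$ and $a=1$. The selected element lies in $A_D$ with probability $b/m$. Given this, another element of $Z$ lies in $B_D$ with probability at least $1-e^{-8pb}\ge pb/2$.
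\end{itemize}

Thus $O(Pm/p)$ independent twins give every interval an expected supply of at least $2R$. Since $R\ge P$, inequality~\eqref{eq:bern} shows that every interval in every stage receives at least $R$ twins, except with probability $l^{-2}$. Use the first $R$, and leave the others unchanged. Conditionally on the assignments, these form independent batches of the required types.

The total number of twins is
\[
O(L^2Pm/p)=O(L^2Pn^2/r)=O\big(nl/(rL^3)\big),
\]
and the total failure probability is at most $2l^{-2}\le1/l$. This proves Lemma~\ref{lem:correct}.

\end{document}
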